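\documentclass[1p,final]{elsarticle}
\usepackage{amsfonts,amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\begin{frontmatter}

\title{Codebooks from generalized bent $\mathbb{Z}_4$-valued quadratic forms tolerate erasure rates above one half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qi, Mesnager and Tang used towers of subfields of $\mathbb{F}_K$, $K=2^m$, to build codebooks of $N=K^2+K$ vectors that meet the Levenshtein bound. We ask how many of these codewords can lie in one hyperplane, which determines how many erasures the codebook tolerates. Optimality alone bounds the proportion by $\frac12-\frac1{2K}$. We prove that it is at most $\frac12-c$, with one constant $c>0$ for all $m$ and all towers. For the trivial tower, the maximum proportion lies between $\frac38-o(1)$ and $\frac9{20}$. We also prove that any $K$ codewords from $K$ different orthonormal bases of the codebook are linearly independent. The main tool is that these codebooks reduce modulo $1+\sqrt{-1}$ to a normal rational curve.
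\end{abstract}

\end{frontmatter}

\section{Introduction}

In multiple description coding, a signal in $\mathbb{C}^K$ is sent as the list of its inner products with the $N$ unit vectors of an $(N,K)$ codebook $\mathcal{C}$. Every signal can be recovered exactly when the codewords whose coefficients arrive span $\mathbb{C}^K$. The worst case is measured by
$$
h(\mathcal{C})=\max_{\psi\neq0}\#\{\mathbf{c}\in\mathcal{C}:\langle\mathbf{c},\psi\rangle=0\}.
$$
All patterns of fewer than $N-h(\mathcal{C})$ erasures can be corrected, and some pattern of $N-h(\mathcal{C})$ erasures cannot.

A $(K^2+K,K)$ codebook made of $K+1$ mutually unbiased bases meets the Levenshtein bound. The closest results on its hyperplanes are the following.
\begin{itemize}
\item Such a codebook is a projective $2$-design \cite{KR05}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{half}
h(\mathcal{C})\le\frac{K^2-1}{2}=\Big(\frac12-\frac1{2K}\Big)N .
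\end{equation}
\item Fickus and Mixon \cite{FM12} used a moment argument of this kind to obtain numerically stable recovery. They reached every erasure rate below $\frac12$ for certain equiangular tight frames, and rates of order $1/K$ for mutually unbiased bases.
\item For the standard bases in prime dimension, Fiorentino and Weigert \cite{FW22} studied (\ref{half}) as an uncertainty relation for supports, and Li \cite{Li26} found the sharp bound.
\item The spectra computed in \cite{CGS08} show that, for the bases used there, a set with one vector from each of the $K+1$ bases always spans when $K=2,4,8$. It need not span when $K=3,5,7$.
\end{itemize}

For $K=2^m$, the basic example is the $\mathbb{Z}_4$-Kerdock codebook \cite{CCKS97}. Qi, Mesnager and Tang \cite{QMT19}, extending Heng and Yue \cite{HY17}, constructed a family of optimal codebooks from towers of subfields of odd index. The trivial tower gives the Kerdock codebook, and closely related symplectic spreads appear in \cite{KW10}. Erasure channels are among the applications listed in \cite{QMT19}. We ask whether the rate $\frac12$ given by (\ref{half}) is the true limit for this family.

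It is not. For every codebook $\mathcal{C}$ of \cite{QMT19} we prove:
\begin{itemize}
\item any $K$ codewords from distinct bases are linearly independent (Theorem \ref{thm-ind});
\item $h(\mathcal{C})\le(\frac12-c)N$ for an absolute constant $c>0$ (Theorem \ref{thm-main});
\item $h(\mathcal{C})\le\frac9{20}N$ if the tower is trivial (Theorem \ref{thm-ker}).
\end{itemize}
The proof of Theorem \ref{thm-main} uses two special features of the construction. All its forms are dilates $f(ax)$ of one form, and the odd indices make the associated linear maps $\mathbb{F}_4$-linear when $m$ is even. Proposition \ref{prop-low} gives hyperplanes containing a proportion $\frac38-o(1)$ of the codewords. We do not determine $h(\mathcal{C})$ exactly.

Reducing modulo a ramified prime and then counting roots is the method behind Chebotar\"ev's theorem, see \cite{T05}. A cyclotomic reduction is also used in \cite{Li26}. The ring in which we reduce is the Barnes--Wall lattice in its Reed--Muller description \cite{F88}. The rank argument in Lemma \ref{curve} is of the kind used for ovoids in \cite{BM95}.

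Section 2 recalls the codebooks and sets up the tools. Section 3 proves the bounds, and Section 4 states what remains open.

\section{Preliminaries}

Throughout, $K=2^m$, $N=K^2+K$, $F=\mathbb{F}_{2^m}$, $\PP=F\cup\{\infty\}$ and $i=\sqrt{-1}$. We write $\tr_e^m$ for the trace onto $\mathbb{F}_{2^e}$, and put $\tr=\tr_1^m$ and $\chi_\mu(x)=(-1)^{\tr(\mu x)}$. Vectors of $\mathbb{C}^K$ are functions on $F$, with $\langle g,\psi\rangle=\sum_x g(x)\overline{\psi(x)}$. The symbol $\E$ denotes the average over $F$. We often use the Reed--Muller bound: a nonzero Boolean function of degree at most $r$ is nonzero on a proportion at least $2^{-r}$ of its domain.

\subsection{$\mathbb{Z}_4$-valued quadratic forms and their codebooks}

A $\mathbb{Z}_4$-valued quadratic form on a binary space is a map $Q$ with $Q(0)=0$ and $Q(x+y)=Q(x)+Q(y)+2B(x,y)$, where $B$ is symmetric and bilinear over $\mathbb{F}_2$. Then $Q(x)\equiv B(x,x)\pmod 2$, and
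\begin{equation}\label{four}
Q(x)+Q(x+y)+Q(x+y')+Q(x+y+y')=2\beta_Q(y,y'),
\end{equation}
where $\beta_Q(y,y')=B(y,y)+B(y,y')+B(y',y')$.

Let $e_1\mid e_2\mid\cdots\mid e_l=m$ be distinct, with every $m/e_j$ odd. For $1\le j<l$ choose $\gamma_j\in\mathbb{F}_{2^{e_j}}$ such that $1+\gamma_1^2+\cdots+\gamma_j^2\ne0$. Let $\hat x$ be the Teichm\"uller lift of $x$ to the Galois ring $GR(4,m)$, and let $\mathrm{Tr}$ be the trace of that ring. Put
$$
f(x)=\mathrm{Tr}(\hat x)+2\sum_{j=1}^{l-1}\ \sum_{k=1}^{(m/e_j-1)/2}\tr\big((\gamma_jx)^{2^{ke_j}+1}\big),
\qquad f_a(x)=f(ax)\quad(a\in F).
$$

\begin{theorem}[{\cite[Lemmas 3, 5 and 7]{QMT19}}]\label{qmt}
The bilinear form of $f_a$ is $B_a(x,y)=\tr(yL_a(x))$, where
$$
L_a(x)=a^2x+\sum_{j=1}^{l-1}\gamma_ja\big(\tr_{e_j}^m(\gamma_jax)+\gamma_jax\big).
$$
For distinct $a,b\in F$, the form $B_a+B_b$ is nondegenerate, and $f_a-f_b$ is generalized bent, that is, $|\sum_xi^{f_a(x)-f_b(x)}\chi_\lambda(x)|^2=K$ for all $\lambda$.
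\end{theorem}

If $m$ is even, then so is every $e_j$. Hence $L_a$ is $\mathbb{F}_4$-linear, and
\begin{equation}\label{F4}
B_a(\omega x,y)=B_a(x,\omega y)\qquad(\omega\in\mathbb{F}_4).
\end{equation}

The codebook $\mathcal{C}$ is the union of the orthonormal bases $\mathcal{B}_a=\{\mathbf{c}_{a,\lambda}:\lambda\in F\}$, $a\in\PP$. Here $\mathbf{c}_{a,\lambda}=K^{-1/2}\,i^{f_a}\chi_\lambda$ for $a\in F$, and $\mathbf{c}_{\infty,\lambda}$ is the indicator function of $\{\lambda\}$. The case $l=1$ is the Kerdock codebook. For $\psi\ne0$ put
$$
z_a(\lambda)=\sqrt K\,\langle\mathbf{c}_{a,\lambda},\psi\rangle,\qquad s_a=\#\{\lambda:z_a(\lambda)\ne0\}.
$$
Then $\E|z_a|^2=\|\psi\|^2$, and $\psi$ is orthogonal to $N-\sum_as_a$ codewords.

\subsection{Stabilizer vectors}

The facts in this subsection are standard \cite{CCKS97,DD03}. For $u=(y,\mu)\in F^2$, define a Hermitian involution $D_u$ by
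$$
(D_ug)(x)=i^{\tr(\mu y)}\chi_\mu(x)g(x+y),
$$
with the exponent read as $0$ or $1$. The product $D_uD_{u'}$ is a unimodular multiple of $D_{u+u'}$. The two factors commute or anticommute according as the symplectic form $\tr(y\mu'+y'\mu)$ is $0$ or $1$. For a unit vector $\psi$ put $\alpha(u)=\langle D_u\psi,\psi\rangle$. The $D_u$ form an orthogonal basis of the matrix algebra, so $\sum_u\alpha(u)^2=K$.

The spaces $W_a=\{(y,L_a(y)):y\in F\}$ and $W_\infty=0\times F$ are totally isotropic of dimension $m$, and they partition the nonzero vectors of $F^2$. The $D_u$ with $u\in W_a$ are diagonal in the basis $\mathcal{B}_a$, and up to sign their diagonals are the $K$ characters of $\lambda$. Therefore
\begin{equation}\label{fourier}
\text{the numbers }\alpha(u),\ u\in W_a,\text{ are, up to sign, the numbers }\E\big(|z_a|^2\chi_y\big),\ y\in F.
\end{equation}
Parseval's identity now gives
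\begin{equation}\label{moment}
\sum_{a\in\PP}\E|z_a|^4=2K .
\end{equation}
Since $\E|z_a|^4\ge K/s_a$, we get $\sum_a1/s_a\le2$. Hence $\sum_as_a\ge(K+1)^2/2$, which is (\ref{half}).

A stabilizer vector is a joint eigenvector of the $D_u$, $u\in\Lambda$, where $\Lambda$ is totally isotropic of dimension $m$. By \cite{DD03}, these are exactly the nonzero multiples of the vectors
\begin{equation}\label{stab}
\psi(x_0+x)=i^{Q(x)}\ \ (x\in M),\qquad\psi=0\ \text{ outside }x_0+M,
\end{equation}
where $Q$ is a $\mathbb{Z}_4$-valued quadratic form on a subspace $M\subseteq F$. Put $d_a=\dim(\Lambda\cap W_a)$. Then $|z_a|^2$ equals $2^{d_a}\|\psi\|^2$ on an affine subspace of codimension $d_a$ and vanishes elsewhere. Counting the nonzero vectors of $\Lambda$ gives
\begin{equation}\label{count}
\sum_{a\in\PP}2^{d_a}=2K .
\end{equation}

\subsection{Reduction modulo $1+i$}

Let $\pi=1+i$, and let $\OO$ be the localization of $\mathbb{Z}[i]$ at $(\pi)$. Its residue field is $\mathbb{F}_2$, and $\bar\pi=-i\pi$. Let $R$ be the $\OO$-algebra of functions on $F$ generated by the $\eta_\mu=(1-\chi_\mu)/\pi$. These satisfy
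$$
\chi_\mu=1-\pi\eta_\mu,\qquad\eta_{\mu+\nu}=\eta_\mu+\eta_\nu-\pi\eta_\mu\eta_\nu,\qquad\eta_\mu^2=\bar\pi\eta_\mu .
$$
Take any basis $\mu_1,\dots,\mu_m$ of $F$, and put $x_j=\tr(\mu_jx)\in\{0,1\}$. Then $\eta_{\mu_j}=\bar\pi x_j$, and the products $\eta_S=\prod_{j\in S}\eta_{\mu_j}$ form an $\OO$-basis of $R$.

Let $\xi(\mu)$ and $\xi_S$ be the classes of $\eta_\mu$ and $\eta_S$ in $A=R/\pi R$, and write $\xi_j=\xi(\mu_j)$. The map $\mu\mapsto\xi(\mu)$ is additive, and
$$
A=\mathbb{F}_2[\xi_1,\dots,\xi_m]/(\xi_1^2,\dots,\xi_m^2).
$$
The part $A_d$ of degree $d$ does not depend on the chosen basis.

A $\mathbb{Z}_4$-valued quadratic form on $F$ can be written as $Q=\sum_jq_jx_j+2\sum_{j<k}B_{jk}x_jx_k$, with $q_j\equiv B_{jj}\pmod2$. We have $i^{x_j}=1-\eta_{\mu_j}$ and $(-1)^{x_jx_k}=1-i\eta_{\mu_j}\eta_{\mu_k}$. So $i^Q\in R$, and its class is
$$
\varepsilon(B)=\prod_j(1+B_{jj}\xi_j)\prod_{j<k}(1+B_{jk}\xi_j\xi_k).
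$$
It depends only on $B$, and $\varepsilon(B+B')=\varepsilon(B)\varepsilon(B')$.

\begin{lemma}\label{RM}
Let $g=\sum_Sc_S\pi^{|S|}\lambda_S$ be a function on $\{0,1\}^n$, where $\lambda_S=\prod_{j\in S}\lambda_j$ and $c_S\in\OO$. Suppose that $c_S$ is a unit for some $S$ of size $r$. Then the support of $g$ contains the support of a nonzero Boolean function of degree at most $r$.
\end{lemma}
\begin{proof}
Let $\rho$ be the least $\pi$-adic valuation of the numbers $c_S\pi^{|S|}$. Then $\rho\le r$, and $\pi^{-\rho}g$ reduces to a nonzero multilinear polynomial of degree at most $\rho$.
\end{proof}

\section{Hyperplane sections of the codebooks}

We first describe the reduction of $\mathcal{C}$ and prove the lemmas that follow from it. The theorems come afterwards.

Put $\varepsilon_a=\varepsilon(B_a)$ for $a\in F$. The Moore matrix of a basis of $F$ is invertible, so $A_1\otimes F$ has a basis $X_0,\dots,X_{m-1}$ with $\xi(\mu)=\sum_j\mu^{2^j}X_j$ for all $\mu$. For $0\le k<K$ with binary digits $k_j$, put $Y_k=\prod_jX_j^{k_j}$. The $Y_k$ for which $k$ has binary weight $d$ form a basis of $A_d\otimes F$. The product $Y_kY_n$ is $Y_{k+n}$ if $k$ and $n$ have no binary one in common, and is $0$ otherwise.

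\begin{lemma}\label{curve}
There are nonzero $p_0,\dots,p_{K-1}\in F$ such that $\varepsilon_a=\sum_{k=0}^{K-1}p_ka^kY_k$ for all $a\in F$.
\end{lemma}
\begin{proof}
Write $\varepsilon_1=\sum_kp_kY_k$. The substitution $x\mapsto ax$ is an endomorphism of $R$ that sends $\eta_\mu$ to $\eta_{a\mu}$ and $i^{f}$ to $i^{f_a}$. On $A\otimes F$ it sends $X_j$ to $a^{2^j}X_j$, and hence $Y_k$ to $a^kY_k$. This gives the formula.

The number $\sum_x\eta_S(x)=\bar\pi^{|S|}2^{m-|S|}$ is divisible by $\pi^m$. So $g\mapsto\pi^{-m}\sum_xg(x)$ induces a linear map $\tau:A\to\mathbb{F}_2$. Now $\varepsilon_a\varepsilon_b$ is the class of $i^{f_a-f_b}$. By Theorem \ref{qmt}, $\tau(\varepsilon_a\varepsilon_b)$ is $1$ if $a\ne b$, and it is $0$ if $a=b$. These values form the matrix $J+I$ of even order $K$, whose square over $\mathbb{F}_2$ is $I$. Therefore the $\varepsilon_a$ form a basis of $A$, and no $p_k$ vanishes.
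\end{proof}

Call $\psi\neq0$ \emph{rational} if it is a multiple of a vector with entries in $\mathbb{Q}(i)$. Orthogonality to a codeword is a linear equation over $\mathbb{Q}(i)$. So any set of codewords lying in a hyperplane is orthogonal to a rational vector. Lower bounds on the $s_a$ therefore need to be proved only for rational $\psi$.

Scale a rational $\psi$ so that $\Phi(g)=\langle g,\psi\rangle$ maps $R$ onto $\OO$. Let $\varphi:A\to\mathbb{F}_2$ be the reduction of $\Phi$, extended $F$-linearly to $A\otimes F$. Define
$$
r_a=\min\{d:\varphi(\varepsilon_aA_d)\ne0\}\quad(a\in F),\qquad r_\infty=\min\{d:\varphi(A_{m-d})\neq0\}.
$$
These numbers exist because $\varphi\ne0$ and $\varepsilon_a$ is a unit.

\begin{lemma}\label{support}
For every $a\in\PP$ we have $s_a\ge2^{m-r_a}$. If $r_a\le1$, then the support of $z_a$ contains an affine hyperplane of $F$.
\end{lemma}
\begin{proof}
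Let $a\in F$ and write $\lambda=\sum_j\lambda_j\mu_j$. Then $\chi_\lambda=\prod_j(1-\pi\lambda_j\eta_{\mu_j})$, so
\begin{equation}\label{expand}
z_a(\lambda)=\sum_Sc_S\pi^{|S|}\lambda_S,\qquad c_S=(-1)^{|S|}\Phi(i^{f_a}\eta_S)\equiv\varphi(\varepsilon_a\xi_S)\pmod\pi .
\end{equation}
For $a=\infty$, use the affine coordinates $\lambda_j=1-\tr(\mu_j\lambda)\in\{0,1\}$. Then
$$
\bar\pi^m\mathbf{c}_{\infty,\lambda}=\prod_j(\eta_{\mu_j}+\bar\pi\lambda_j\chi_{\mu_j}).
$$
So a nonzero multiple of $z_\infty$ has an expansion of the same shape, with $c_S\equiv\varphi(\xi_{S^c})$. In both cases some $c_S$ with $|S|=r_a$ is a unit. Apply Lemma \ref{RM} and the Reed--Muller bound.
\end{proof}

\begin{lemma}\label{window}
For $1\le j\le m$, at most $2^j-1$ indices $a\in\PP$ satisfy $r_a>m-j$.
\end{lemma}
\begin{proof}
Let $n$ be the largest multiple of $2^j$ such that $\varphi(Y_{n+k})\ne0$ for some $0\le k<2^j$. By maximality, $\varphi(Y_nY_k)=0$ for $k\ge2^j$. Lemma \ref{curve} gives
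$$
\varphi(\varepsilon_aY_n)=\sum_{k<2^j}p_k\varphi(Y_{n+k})\,a^k ,
$$
and this is a nonzero polynomial in $a$. The degree of $Y_n$ is at most $m-j$, so every $a\in F$ with $r_a>m-j$ is a root. There are at most $2^j-1$ roots. If also $r_\infty>m-j$, then $\varphi$ vanishes on $A_d$ for all $d\ge j$. The coefficient of $a^{2^j-1}$ is then zero, and there are at most $2^j-2$ roots.
\end{proof}

The next lemma shows that a stabilizer vector cannot have $d_a=1$ for almost all $a$.

\begin{lemma}\label{parity}
For every stabilizer vector, the sum $\Sigma=\sum_{a\in\PP}(-2)^{d_a}$ is $0$ if $m$ is odd, and is at least $-K$ if $m$ is even.
\end{lemma}
\begin{proof}
Put $T(y,y')=\sum_{a\in F}(-1)^{\beta_{f_a}(y,y')}$. We claim that $T(y,y')=K$ if $y^2+yy'+y'^2=0$, and $T(y,y')=0$ otherwise.

For odd $m$ this equation has only the zero solution. For even $m$ it has $2K-1$ solutions, namely the pairs $(y,\omega y)$ with $\omega\in\mathbb{F}_4\setminus\mathbb{F}_2$. By (\ref{F4}), $\beta_{f_a}(y,\omega y)=B_a(y,(1+\omega+\omega^2)y)=0$. So $T=K$ at every solution.

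For $a\ne b$ put $B=B_a+B_b$, and let $v$ be the unique vector with $B(y',y')=B(v,y')$ for all $y'$. Summing first over $y'$ gives
$$
\sum_{y,y'}(-1)^{B(y,y)+B(y,y')+B(y',y')}=K(-1)^{B(v,v)}=K(-1)^m .
$$
For the last equality, either $B$ is alternating, so that $v=0$ and $m$ is even, or $B$ has an orthonormal basis with sum $v$. Hence
$$
\sum_{y,y'}T(y,y')^2=K^3+(-1)^mK^2(K-1).
$$
This is $K^2$ times the number of solutions, so $T$ vanishes elsewhere. The claim is proved.

Now take $\psi$ as in (\ref{stab}) and let $k=\dim M$. For $a\in F$, a nonzero value of $z_a$ is a Gaussian integer of norm $2^{k+d_a}$, so its fourth power is $(-4)^{k+d_a}$. Thus $\E z_a^4=(-4)^k(-2)^{d_a}$. Expanding $z_a^4$ and using (\ref{four}), we also get
$$
\sum_{a\in F}\E z_a^4=2^k\sum_{y,y'\in M}(-1)^{\beta_Q(y,y')}\,T(y,y').
$$
Since $d_\infty=m-k$, it follows that
$$
(-2)^k\,\Sigma=(-1)^mK+K\sum_{\substack{y,y'\in M\\ y^2+yy'+y'^2=0}}(-1)^{\beta_Q(y,y')}.
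$$
For odd $m$ the right side is $0$.

For even $m$, fix $\omega\in\mathbb{F}_4\setminus\mathbb{F}_2$, and let $M_0=M\cap\omega M$ be the largest $\mathbb{F}_4$-subspace of $M$. Put $q(y)=\beta_Q(y,\omega y)=\beta_Q(y,\omega^2y)$. Then
\begin{equation}\label{even}
\Sigma=2K(-2)^{-k}\sum_{y\in M_0}(-1)^{q(y)} .
\end{equation}
If $M_0\ne M$, then $|\Sigma|\le K$. If $M_0=M$, then $k$ is even. The function $1+q$ has degree at most $2$ and is nonzero at $0$, so $q$ vanishes on at least a quarter of $M$. The sum in (\ref{even}) is then at least $-2^{k-1}$, and $\Sigma\ge-K$.
\end{proof}

For the Kerdock codebook we can say more. Given a rational $\psi$, let $n_r$ be the number of $a\in\PP$ with $r_a=r$.

\begin{lemma}\label{kerdock}
Let $l=1$.
\begin{itemize}
\item[(a)] $\sum_{a\in\PP}(2^{r_a}-1)\le K-1$.
\item[(b)] If $m\ge3$, at most $6n_0$ indices $a\in\PP$ satisfy both $r_a=1$ and $s_a<5K/8$.
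\end{itemize}
\end{lemma}
\begin{proof}
Here $B_a(x,y)=\tr(a^2xy)$, so $\varepsilon_{a+b}=\varepsilon_a\varepsilon_b$. Comparing coefficients in Lemma \ref{curve} gives $p_{k+n}=p_kp_n$ whenever $k$ and $n$ have no binary one in common. After rescaling the $X_j$, we may assume that every $p_k$ is $1$.

Put $P(t)=\sum_k\varphi(Y_k)t^k$. Then $P\ne0$ and $P(a)=\varphi(\varepsilon_a)$. For $a\in F$ we have the polynomial identity
\begin{equation}\label{taylor}
P(a+t)=\sum_k\varphi(\varepsilon_aY_k)\,t^k ,
\end{equation}
because both sides have degree less than $K$ and agree on $F$.

(a) Only exponents of binary weight at least $r_a$ occur in (\ref{taylor}). So $P$ vanishes at $a$ to order at least $2^{r_a}-1$. Only exponents of weight at most $m-r_\infty$ occur in $P$, so $\deg P\le K-2^{r_\infty}$. Counting roots gives (a).

(b) Let $Z=\{b\in F:r_b=0\}$. On $F$, the polynomial $P$ is the indicator function of $Z$. Hence $Z\ne\emptyset$ and $P(t)=\sum_{b\in Z}\big(1+(t+b)^{K-1}\big)$. Define the rational functions $\sigma_k(t)=\sum_{b\in Z}(t+b)^{-k}$. All the binomial coefficients $\binom{K-1}{k}$ are odd, so (\ref{taylor}) gives
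\begin{equation}\label{sigma}
\varphi(\varepsilon_aY_k)=\sigma_k(a)\qquad(a\in F\setminus Z,\ 1\le k<K).
\end{equation}

Suppose that $a\in F$, $r_a=1$ and $s_a<5K/8$. Write $\varphi_a(\cdot)=\varphi(\varepsilon_a\,\cdot)$. Choose the basis $\mu_1,\dots,\mu_m$ so that $\varphi_a(\xi_1)=1$ and $\varphi_a(\xi_j)=0$ for $j\ge2$. By (\ref{expand}), there is $\kappa\in\{0,1\}$ with $z_a/\pi\equiv\lambda_1+\kappa\pmod\pi$. So $z_a$ is nonzero at the $K/2$ points with $\lambda_1\ne\kappa$. On the hyperplane $\lambda_1=\kappa$ we have
$$
z_a=\sum_{S\not\ni1}\big(c_S+\kappa\pi c_{S\cup\{1\}}\big)\pi^{|S|}\lambda_S .
$$
If $\varphi_a(\xi_j\xi_k)\neq0$ for some $j,k\ge2$, Lemma \ref{RM} gives at least $K/8$ further nonzero values. This contradicts $s_a<5K/8$. Hence $\varphi_a(\xi_j\xi_k)=0$ for all $j,k\ge2$.

It follows that the alternating trilinear form
$$
(\xi,\xi',\xi'')\longmapsto\varphi_a(\xi)\varphi_a(\xi'\xi'')+\varphi_a(\xi')\varphi_a(\xi\xi'')+\varphi_a(\xi'')\varphi_a(\xi\xi')
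$$
vanishes on all triples of the $\xi_j$, and so on all of $A_1\otimes F$. Evaluating at $(X_0,X_1,X_2)$ and using (\ref{sigma}), we find that $\sigma_1\sigma_6+\sigma_2\sigma_5+\sigma_4\sigma_3$ vanishes at $a$. Now $\sigma_{2k}=\sigma_k^2$, so $r_a=1$ forces $\sigma_1(a)\ne0$. Dividing by $\sigma_1(a)$ shows that $a$ is a zero of
$$
\Delta=\sigma_3^2+\sigma_1\sigma_5+\sigma_1^3\sigma_3 .
$$
At each $b\in Z$, the function $\Delta$ has a pole of order $6$ with leading coefficient $1+1+1=1$. It has no other poles, and it vanishes at $\infty$. So every index in (b), including $\infty$ if it occurs, is among the at most $6|Z|\le6n_0$ zeros of $\Delta$.
\end{proof}

We now turn to the main results. The first two hold for every tower and every admissible choice of the $\gamma_j$.

\begin{theorem}\label{thm-ind}
Let $1\le j\le m$. Choose any $2^j$ of the bases $\mathcal{B}_a$, and delete fewer than $2^j$ codewords from each. Then the remaining codewords of the chosen bases span $\mathbb{C}^K$. In particular, any $K$ codewords from distinct bases are linearly independent.
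\end{theorem}
\begin{proof}
Otherwise the remaining codewords are orthogonal to a rational $\psi$. Each of the $2^j$ chosen indices then has $s_a<2^j$, so $r_a>m-j$ by Lemma \ref{support}. This contradicts Lemma \ref{window}. The last assertion is the case $j=m$.
\end{proof}

\begin{theorem}\label{thm-main}
There is an absolute constant $c>0$ such that $h(\mathcal{C})\le(\frac12-c)N$ for every $m$, every tower $e_1\mid\cdots\mid e_l$, and all admissible $\gamma_1,\dots,\gamma_{l-1}$.
\end{theorem}
\begin{proof}
Suppose not. Then there is a sequence of codebooks and rational unit vectors $\psi$ with $\sum_as_a\le(\frac12+o(1))N$. By (\ref{half}), $m\to\infty$ along this sequence. All $o(1)$ terms below are uniform in $a$ and $u$. We show that $\psi$ is close to a stabilizer vector that violates Lemma \ref{parity}.

\smallskip
\emph{Step 1: in most bases, $|z_a|^2$ is close to $2$ on its support.} Put
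$$
\delta_a=\E\big[1_{z_a\ne0}\,(|z_a|^2-2)^2\big]=\E|z_a|^4-4+4s_a/K .
$$
By (\ref{moment}), $\sum_a\delta_a=o(K)$. So there is $\theta=o(1)$ such that $\delta_a\le\theta^2$ for all but $o(K)$ indices. Call these indices good. If $a$ is good and $H$ is a subset of the support of $z_a$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{mass}
\Big|\E\big(1_H|z_a|^2\big)-2|H|/K\Big|\le\theta .
\end{equation}
Taking $H$ to be the whole support shows that $s_a=(\frac12+o(1))K$ for good $a$.

\smallskip
\emph{Step 2: a large subspace almost stabilizes $\psi$.} By Lemma \ref{window} with $j=m-1$, at least $(\frac12-o(1))K$ good indices have $r_a\le1$. For each of them, Lemma \ref{support} lets us take an affine hyperplane as $H$ in (\ref{mass}). By (\ref{fourier}), some nonzero $u\in W_a$ then has $|\alpha(u)|\ge1-2\theta$. So $D_u\psi$ is within $o(1)$ of $\pm\psi$.

Let $U$ be the set of these $u$, and let $G$ be its span. For $u,u'\in U$, the unit vectors $D_uD_{u'}\psi$ and $D_{u'}D_u\psi$ are within $o(1)$ of each other, so $D_u$ and $D_{u'}$ do not anticommute. Thus $G$ is totally isotropic and $|G|\le K$. Since $|U|>K/3$ for large $m$, we have $|G|\in\{K/2,K\}$.

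The Cayley graph of $G$ with respect to $U$ is connected and has degree greater than $|G|/3$. Its diameter is at most $5$, because the vertices in positions $0,3,6$ of a shortest path would have disjoint neighbourhoods. So every $u\in G$ is a sum of at most five elements of $U$, and
\begin{equation}\label{almost}
|\alpha(u)|=1-o(1)\qquad(u\in G).
\end{equation}

For any totally isotropic $G$, property (\ref{almost}) implies that $\psi$ is within $o(1)$ of a unit joint eigenvector $\psi'$ of the $D_u$, $u\in G$. Indeed, let $w_1,w_2,\dots$ be the squared norms of the components of $\psi$ in the joint eigenspaces. By Parseval's identity,
$$
\max_jw_j\ge\sum_jw_j^2=\frac1{|G|}\sum_{u\in G}\alpha(u)^2=1-o(1).
$$
Write $z_a'$ and $\alpha'$ for the data of $\psi'$. Then $\E|z_a-z_a'|^2=\|\psi-\psi'\|^2=o(1)$ for every $a$.

\smallskip
\emph{Step 3: we may assume that $|G|=K$.} Suppose that $|G|=K/2$. Fewer than $K/2$ of the spaces $W_a$ meet $G$ nontrivially, so some good $a$ has $W_a\cap G=0$. Then $W_a\cap G^\perp=(W_a+G)^\perp$ contains exactly one nonzero vector $u$.

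The function $\alpha'$ vanishes outside $G^\perp$. By (\ref{fourier}), $|z_a'|^2\ge1-|\alpha'(u)|$ everywhere. But $z_a$ vanishes on a proportion $\frac12-o(1)$ of $F$, and $\E|z_a-z_a'|^2=o(1)$. Hence $|\alpha'(u)|=1-o(1)$, and so $|\alpha(u)|=1-o(1)$. Therefore $G+\langle u\rangle$ is totally isotropic and satisfies (\ref{almost}). Replace $G$ by this space and choose $\psi'$ accordingly.

\smallskip
\emph{Step 4: the contradiction.} Now $\psi'$ is a stabilizer vector, and $|z_a'|=2^{d_a/2}$ on a proportion $2^{-d_a}$ of $F$. For good $a$, the function $|z_a|$ is within $o(1)$ in mean square of a function with values in $\{0,\sqrt2\}$. The same then holds for $|z_a'|$, so
$$
2^{-d_a}\big(2^{d_a/2}-\sqrt2\big)^2=o(1).
$$
The left side is at least $(1-1/\sqrt2)^2$ unless $d_a=1$. Hence $d_a=1$ for every good $a$ once $m$ is large. By (\ref{count}), the other indices contribute $o(K)$ to $\sum_a2^{d_a}$. It follows that $\sum_a(-2)^{d_a}=-2K+o(K)$, contrary to Lemma \ref{parity}.
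\end{proof}

For the trivial tower we obtain an explicit constant.

\begin{theorem}\label{thm-ker}
If $l=1$, then $h(\mathcal{C})\le\frac9{20}N$ for every $m$.
\end{theorem}
\begin{proof}
For $m\le2$ this follows from (\ref{half}). Let $m\ge3$, let $\psi$ be rational, and let $x$ be the number of indices in Lemma \ref{kerdock}(b). Since $x\le n_1$ and $x\le6n_0$, we have $x\le\frac35n_1+\frac{12}5n_0$. Since $\sum_rn_r=K+1$, Lemma \ref{kerdock}(a) gives $\sum_{r\ge2}(2^r-2)n_r\le n_0$. Also $1-2^{-r}\le\frac9{20}+\frac3{20}(2^r-2)$ for $r\ge2$. By Lemma \ref{support},
\begin{align*}
\sum_{a\in\PP}\Big(1-\frac{s_a}K\Big)
&\le\frac38n_1+\frac x8+\sum_{r\ge2}(1-2^{-r})n_r\\
&\le\frac9{20}n_1+\frac3{10}n_0+\frac9{20}\sum_{r\ge2}n_r+\frac3{20}n_0=\frac9{20}(K+1).
\end{align*}
Multiplying by $K$ completes the proof.
\end{proof}

\begin{remark}
No linearly dependent subset of $\mathcal{C}$ meets the Welch bound in its span. Such a set would be equiangular with nonzero inner products, so it would contain at most one codeword of each basis. By Theorem \ref{thm-ind} it would be a $(K+1,K)$ codebook. The Welch bound for these parameters is $1/K$, whereas its inner products have modulus $1/\sqrt K$.
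\end{remark}

Finally, we show that the proportions in Theorems \ref{thm-main} and \ref{thm-ker} cannot be lowered below $\frac38$.

\begin{proposition}\label{prop-low}
If $m$ is even, then $h(\mathcal{C})\ge3K^2/8$ for every tower. If $m$ is odd and $l=1$, then $h(\mathcal{C})\ge(3K^2-2K)/8$.
\end{proposition}
\begin{proof}
For a stabilizer vector, let $t_d$ be the number of $a\in\PP$ with $d_a=d$.

Let $m$ be even. In (\ref{stab}) take $M=\mathbb{F}_4$ and $Q(y)=2y^3$. Then $q(y)=1$ for $y\ne0$ by (\ref{four}), so $\Sigma=-K$ by (\ref{even}). Here $d_\infty=m-2$ is even, and $d_a\le m-d_\infty=2$ for $a\in F$. Subtracting $\Sigma$ from (\ref{count}) gives $4t_1=3K$. Each of these $t_1$ bases contains $K/2$ codewords orthogonal to $\psi$.

Let $m$ be odd and $l=1$. Take $\psi(x)=(-1)^{\tr(x^3)}$, for which $\Lambda=\{(y,y^2+\sqrt y):y\in F\}$. Then $d_\infty=0$. For $a\in F$, the number $2^{d_a}$ counts the roots of $y^4+a^4y^2+y$, so $d_a\le2$. By (\ref{count}) and Lemma \ref{parity},
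$$
t_0+t_1+t_2=K+1,\qquad t_0+2t_1+4t_2=2K,\qquad t_0-2t_1+4t_2=0 .
$$
Thus $t_1=K/2$ and $t_2=(K-2)/6$. So $\psi$ is orthogonal to $\frac12Kt_1+\frac34Kt_2=(3K^2-2K)/8$ codewords.
\end{proof}

\section{Conclusion}

The codebooks of Qi, Mesnager and Tang tolerate worst-case erasure rates that exceed $\frac12$ by a fixed amount, and any $K$ of their codewords from distinct bases form a basis of $\mathbb{C}^K$. For the Kerdock codebook, the critical erasure rate lies between $\frac{11}{20}$ and $\frac58+o(1)$. We have not computed the constant in Theorem \ref{thm-main}, and we do not know whether $h(\mathcal{C})/N$ tends to $\frac38$ or depends on the tower. Our results concern exact recovery. It remains open whether recovery beyond rate $\frac12$ can be made numerically stable for these codebooks.

\end{document}
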